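# Sequential Two-Sided Nearest Neighbors: When is the oracle rate for matrix completion attainable in polynomial time?

Claude

*Autonomous unpublished manuscript*

## Abstract

We study completion of an $n\times m$ matrix, $n\le m$, whose entries are a $\lambda$-Hölder function of unobserved row and column factors. Each entry is observed, with noise, with probability $p$. Sadhukhan, Paul and Dwivedi showed that for $\lambda\le1$ two-sided nearest neighbors attain the rate of an oracle that knows the factors, up to an additive term $1/(p\sqrt n)$. We give a polynomial-time estimator with three further properties. (1) It uses smoothness of any order, with no assumption on the distribution of the factors. (2) Up to logarithms, its additive term is never larger, and is at most $1/(p\sqrt m)+(pn)^{-4\lambda/(4\lambda+d_1)}$, where $d_1$ is the dimension of the row factors. (3) Both gains persist under unknown observation probabilities that are bounded below. We also prove a lower bound for low-degree polynomials. For every polynomial scaling of $m$ and $p$, either our estimator attains the oracle rate up to logarithms, or every low-degree estimator misses it by a power of $n$.

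## 1 Introduction

Ratings data and panel data are often described by attaching a hidden vector to every row and every column of a matrix. In the non-linear version of this model one observes

$$X_{ij}=\theta_{ij}+\epsilon_{ij}\quad\text{when }A_{ij}=1,\qquad \theta_{ij}=f(u_i,v_j),\qquad (i,j)\in[n]\times[m].$$

The function $f$ and the factors $u_i\in[0,1]^{d_1}$, $v_j\in[0,1]^{d_2}$ are unknown. After transposing if necessary, $n\le m$. The aim is to estimate $\Theta=(\theta_{ij})$ with small $\mathrm{MSE}=\|\widehat\Theta-\Theta\|_F^2/(mn)$.

Sadhukhan, Paul and Dwivedi (2024), henceforth SPD, analysed two-sided nearest neighbors (TS-NN) for uniform factors and $\lambda\le1$. After tuning, and ignoring logarithms, their main theorem gives

$$\mathrm{MSE}\lesssim (pmn)^{-\frac{2\lambda}{2\lambda+d_1+d_2}}+\frac1{p\sqrt n}.\tag{1}$$

The first term is the rate of an oracle that knows the factors. The second is the error made in estimating distances.

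Least squares over block models avoids this error, but no polynomial-time algorithm for it is known (Gao et al., 2015, 2016; Donier-Meroz et al., 2023). For singular value thresholding (SVT; Chatterjee, 2015), the argument of Xu (2018) gives $(pn)^{-2\lambda/(2\lambda+d_1\wedge d_2)}$. One-sided neighbors (Li et al., 2019; Sadhukhan et al., 2025) average along one index only. Local PCA (Feng, 2023) uses higher smoothness, but targets a one-sided rate and needs rows that are close to have close factors. Other fast rates require extra structure on $f$ (Dwivedi et al., 2022) or observed factors on one side (Yu, 2022). Low-degree lower bounds are known for graphons (Luo and Gao, 2024) and for recovering labels in mixtures and biclustering (Even et al., 2025; Even, 2026; Carpentier and Verzelen, 2026a).

**Our contributions.** We introduce sequential two-sided nearest neighbors (STS-NN). Up to logarithms, its guarantee is never worse than (1) or the SVT rate, and it can beat both by a power of $n$. We then determine, against low-degree polynomials, exactly when the oracle rate is attainable. The table gives exponents $e$ in $\mathrm{MSE}\approx n^{-e}$ for constant $p$.

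| $\lambda$ | $(d_1,d_2)$ | $m$ | Bound (1), with $\lambda\wedge1$ | SVT | STS-NN | Oracle |
|---|---|---|---|---|---|---|
| 2 | (8, 8) | $n$ | 2/9 | 1/3 | **2/5** | 2/5 |
| 1 | (1, 4) | $n^{7/4}$ | 1/2 | 2/3 | **11/14** | 11/14 |
| 1 | (1, 4) | $n^2$ | 1/2 | 2/3 | **4/5** | 6/7 |
| 1 | (2, 2) | $n^{4/3}$ | 1/2 | 1/2 | **2/3** | 7/9 |

In the first two rows STS-NN is minimax optimal up to a constant. In the last two, no estimator of polylogarithmic degree has a better exponent.

Several ingredients are borrowed. Learning one side first, to reduce the noise on the other, is the strategy of Even et al. (2025) for separated biclusters; Yu (2022) similarly smooths with known covariates before computing distances. Our semidefinite program is modelled on that of Peng and Wei (2007), and runs over matrices of bounded factor width (Boman et al., 2005). Assembling local linear relations into one matrix is familiar from manifold learning (Zhang and Zha, 2004). The lower bound uses the cumulant method of Schramm and Wein (2022).

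**Organization.** Section 2 lists the assumptions, Section 3 gives the algorithm, and Section 4 states the guarantees. Section 5 discusses what remains open. The proofs are in the appendices.

**Notations.** We write $[n]=\{1,\dots,n\}$ and assume $m\ge3$. The submatrix with rows $I$ and columns $J$ is $\Theta_{I,J}$. Projections are orthogonal, and $\|\cdot\|$ is the Euclidean or operator norm. The constants $c,C$, and those hidden in $\lesssim$ and $\asymp$, depend only on the fixed parameters $\lambda,L,M,d_1,d_2,\sigma,\bar\sigma,\Gamma,s$ introduced below.

## 2 Problem set-up

**Assumption 1 (Non-linear factor model).** Let $\lambda>0$ and $\ell=\lceil\lambda\rceil-1$. We have $|f|\le M$, and the partial derivatives of $f$ of order $\ell$ are $(\lambda-\ell)$-Hölder with constant $L$.

**Assumption 2 (Sub-Gaussian noise).** The $\epsilon_{ij}$ are independent of each other and of $A$. They have mean zero, variance $\sigma^2$ and sub-Gaussian norm at most $\bar\sigma$.

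For the upper bounds the factors are arbitrary fixed points. Random factors are covered by conditioning. We consider entries missing completely at random (MCAR) or not at random (MNAR).

**Assumption 3 (MCAR).** The $A_{ij}$ are independent $\mathrm{Ber}(p)$ variables.

**Assumption 4 (MNAR).** The $A_{ij}$ are independent $\mathrm{Ber}(p_{ij})$ variables with $p\le p_{ij}\le\Gamma p$. The $p_{ij}$ are unknown and may depend on the factors in any way.

Under MCAR we put $\Gamma=1$. The algorithm uses $p,\Gamma,M$ and $\sigma^2$, although $\sigma^2$ cancels under MCAR. It also uses a fixed integer

$$s>\binom{\ell+d_1\vee d_2}{\ell}.$$

It needs no other knowledge of $\lambda,L,d_1,d_2$. For example, $s=2$ serves for all $\lambda\le1$ and all dimensions. We set $\nu=1/p$ under MCAR and $\nu=p^{-s}$ under MNAR.

## 3 Algorithm

TS-NN treats two columns as neighbors when their difference is small. We instead look for small linear combinations of up to $s$ columns. We measure their size after projecting onto a subspace learned from the rows, which removes most of the noise.

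**The neighbor subroutine.** Its input is a block $I\times J$ of the data, integers $r,k\ge1$, and a projection $P$ on $\mathbb R^I$ of rank at most $r$. Row $i$ is *retained* if $P_{ii}\le\sqrt r/\nu$. For each $S\subseteq J$ with $1\le|S|\le s$ and each retained $i$, define a vector $z_i$ and a matrix $Z_i$ as follows.

- Under MCAR, $z_i=(A_{ij}X_{ij}/p)_{j\in S}$ and $Z_i=z_iz_i^\top-(1-p)\operatorname{diag}(z_iz_i^\top)-\sigma^2\mathrm{Id}$.
- Under MNAR, let $a_i=\prod_{j\in S}(A_{ij}/p)$ and $X_{iS}=(X_{ij})_{j\in S}$. Then $z_i=a_iX_{iS}$ and $Z_i=\Gamma^sa_i(X_{iS}X_{iS}^\top-\sigma^2\mathrm{Id})$.

Both are zero for the other rows. Pairwise distances are replaced by the matrices

$$\widehat G_S=\sum_{i\ne i'}P_{ii'}z_iz_{i'}^\top+\sum_iP_{ii}Z_i .$$

Over positive semidefinite matrices $R_S$ supported on $S\times S$, solve

$$\min\sum_S\langle\widehat G_S,R_S\rangle\quad\text{subject to}\quad R:=\sum_SR_S\preceq\mathrm{Id},\quad\operatorname{tr}R=(|J|-k)_+ .\tag{2}$$

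The output $Q$ is the projection onto the eigenvectors of $R$ with eigenvalue below $1/2$. Since $\operatorname{tr}(\mathrm{Id}-R)\le k$,

$$\operatorname{rank}Q\le2k,\qquad \mathrm{Id}-Q\preceq2R.\tag{3}$$

**STS-NN** has the following steps.

1. Using independent fair coins, split the rows into $I,I'$ and the columns into $J,J'$, and label each entry as training or validation.
2. For each $k_1\in[n]$, run the subroutine on the transposes of the blocks $I\times J'$ and $I'\times J'$, with the identity projection, $r=m$ and $k=k_1$. This gives a pair $(P,P')$ of projections on $\mathbb R^I$ and $\mathbb R^{I'}$.
3. Under MCAR only, form a second pair for each $k_1$ from the same two blocks. With $Y=(A_{ij}X_{ij}/p)$ on the block, project onto the top $k_1$ eigenvectors of $YY^\top-(1-p)\operatorname{diag}(YY^\top)$, or onto all of them if there are fewer. This diagonal correction is of a standard kind; compare Cai et al. (2021).
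4. For each pair and each $k_2\in[m]$, run the subroutine on $I'\times J$ with $P'$, $r=2k_1$ and $k=k_2$. This gives $Q$.
5. Fit a matrix in $\{PTQ:T\in\mathbb R^{I\times J}\}$ to the observed training entries of $I\times J$ by minimum-norm least squares. Clip its entries to $[-M,M]$.
6. Choose the fit with the smallest squared error on the observed validation entries of $I\times J$. Use it to estimate all validation entries of that block.

Exchanging the roles in the three splits gives eight runs, which estimate every entry once. Solving (2) to additive accuracy one suffices for the proofs. The running time is $m^{O(s)}$.

## 4 Theoretical guarantees

For an integer $g\ge1$, cut both latent cubes into cells of side $1/g$. Define

$$K_1=g^{d_1}\wedge n,\qquad K_2=g^{d_2}\wedge m,\qquad K=K_1\wedge K_2,\qquad V(g)=\frac{K_1K_2}{mn}.$$

Let $g_*$ be the smallest $g$ with $V(g)/p\ge g^{-2\lambda}$, and let $\rho_*=g_*^{-2\lambda}$. For $pn\ge1$,

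$$\rho_*\asymp \frac{V(g_*)}p\asymp\min\Big\{(pmn)^{-\frac{2\lambda}{2\lambda+d_1+d_2}},\ (pn)^{-\frac{2\lambda}{2\lambda+d_1}},\ (pm)^{-\frac{2\lambda}{2\lambda+d_2}}\Big\}.$$

This is the oracle rate. For constant $p$, the first term is the smallest in the intermediate regime studied by SPD.

### 4.1 Non-asymptotic upper bounds

#### 4.1.1 Missing completely at random

**Theorem 1.** Under Assumptions 1, 2 and 3, STS-NN satisfies, for all factors and all $g\ge1$,

$$\mathbb E\,\mathrm{MSE}\le C\Big(g^{-2\lambda}+\frac{V(g)}p+\frac{\Phi(g)\log^3m}p\Big),$$

where

$$\Phi(g)=\min\Big\{\frac1{\sqrt m}+\frac{\sqrt{K_1}}n,\ \ \frac K{\sqrt{mn}}+\frac{\sqrt K}n\Big\}.$$

The proof is in Appendix A. Markov's inequality gives the same order with any fixed probability $1-\delta$.

Since $\Phi\le2/\sqrt n$, the theorem recovers (1) up to logarithms, now for every $\lambda>0$. This addresses, for Hölder classes, the question about higher smoothness raised by SPD. Since $V+\Phi\le3K/n$, it also recovers the SVT rate. For $pn\ge1$, the choice $g=g_*\wedge\lceil(pn)^{2/(4\lambda+d_1)}\rceil$ gives

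$$\mathbb E\,\mathrm{MSE}\lesssim\rho_*+\Big(\frac1{p\sqrt m}+(pn)^{-\frac{4\lambda}{4\lambda+d_1}}\Big)\log^3m .$$

The square-root term now involves the longer side of the matrix.

**Remark 1.** The corollary to the main theorem of SPD states the oracle rate throughout the intermediate regime. It also needs the second term of (1) to be dominated by the first. For example, $\lambda=d_1=d_2=p=1$ and $m=n^2$ would give the rate $n^{-3/2}$. But if $f(u,v)=v$ and the noise is Gaussian, each $v_j$ must be estimated from $n$ observations, which costs order $1/n$. We therefore compare with (1).

#### 4.1.2 Missing not at random

**Theorem 2.** Under Assumptions 1, 2 and 4, STS-NN satisfies, for all factors and all $g\ge1$,

$$\mathbb E\,\mathrm{MSE}\le C\Big(g^{-2\lambda}+\frac{V(g)}p+\frac{\log^3m}{p^s}\Big(\frac1{\sqrt m}+\frac{\sqrt{K_1}}n\Big)\Big).$$

This is also proved in Appendix A. The $p_{ij}$ are never estimated. All four STS-NN exponents in the table hold whenever the $p_{ij}$ are bounded below by a constant.

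**Remark 2.** SPD assume instead that the neighborhoods built by their algorithm contain enough observed entries, which permits some $p_{ij}=0$. Theorem 2 does not cover that condition in full. It covers both examples they give, the second after averaging over its random structural zeros.

### 4.2 Lower bounds

Here the factors are independent and uniform, the noise is $N(0,\sigma^2)$ with $\sigma>0$, and Assumption 3 holds. The *risk* of an estimator is the supremum of $\mathbb E\,\mathrm{MSE}$ over $f$ satisfying Assumption 1. An estimator has *degree $D$* if, for every value of $A$, each $\widehat\theta_{ij}$ is a polynomial of degree at most $D$ in the observed entries. Put $\Psi=\Psi_1+\Psi_2$, where

$$\Psi_1(g)=\frac1{\sqrt m}\wedge\frac K{\sqrt{mn}},\qquad\Psi_2(g)=\frac{\sqrt{K_1}}n\Big(1\wedge\frac{K_2}{\sqrt m}\Big).$$

**Theorem 3.** For all $g,D\ge1$:

(a) Every estimator, even one that is given the factors, has risk at least $c\min\{g^{-2\lambda},V(g)/p\}$.

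(b) Every estimator of degree $D$ has risk at least $c\min\{g^{-2\lambda},\Psi(g)/(pD^{18}\log m)\}$.

The proof is in Appendix B. Together, Theorems 1 and 3 locate the boundary of the oracle regime.

**Corollary 1.** Let $m\asymp n^\beta$ and $p\asymp n^{-\gamma}$, with fixed $\beta\ge1$ and $0\le\gamma<1$. Define $a$ by $\Phi(g_*)/V(g_*)\asymp n^a$.

(i) If $a<0$, STS-NN has risk $O(\rho_*)$, which is minimax optimal. If $a=0$, its risk is $O(\rho_*\log^3n)$.

(ii) If $a>0$, there is $c'>0$ such that, for large $n$, every estimator of degree at most $n^{c'}$ has risk at least $n^{c'}\rho_*$.

(iii) Let $\bar g$ be the smallest $g$ with $(V(g)+\Phi(g))/p\ge g^{-2\lambda}$. STS-NN has risk $O(\bar g^{-2\lambda}\log^3n)$. If $\beta=1$ or $K_2(\bar g)\gtrsim\sqrt m$, every estimator of degree $D$ has risk $\Omega(\bar g^{-2\lambda}/(D^{18}\log n))$.

The proof is in Appendix C. For constant $p$ in the intermediate regime, $\rho_*\asymp n^{-e}$ with $e=2\lambda(1+\beta)/(2\lambda+d_1+d_2)$. Writing $d=d_1\wedge d_2$, the condition $a\le0$ reads

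$$e\le\max\Big\{\frac\beta2\wedge\frac{4\lambda}{4\lambda+d_1},\ \ \frac{(1+\beta)\lambda}{2\lambda+d}\wedge\frac{4\lambda}{4\lambda+d}\Big\}.$$

By comparison, (1) gives the oracle rate only when $\lambda\le1$ and $e\le1/2$.

## 5 Discussion

The barrier $n^{-1/2}$ in (1) comes from comparing raw columns. Learning the rows first lowers it, and comparing several columns at once gives access to higher smoothness.

Three limitations remain. First, when $m\gg n$ and $K_2(\bar g)\ll\sqrt m$, Corollary 1 decides whether the oracle rate is attainable but need not identify the best rate. This case resembles clustering in moderate dimension (Carpentier and Verzelen, 2026a). Second, Theorem 3(b) is a statement about polynomials. It is evidence of computational hardness, not a proof; Carpentier and Verzelen (2026b) review counterexamples to general low-degree conjectures. Third, the program (2) is large when $s$ is large, and we report no experiments.

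## Appendix A. Proof of Theorems 1 and 2

We use four lemmas, proved in A.2 to A.5. Write $\varphi=\nu\sqrt r\log^3m$.

**Lemma 1 (Distance concentration).** Fix a block $I\times J$ and a projection $P$ of rank at most $r$. With probability at least $1-m^{-3}$, for all $S$ and all unit vectors $w\in\mathbb R^S$, the vector $x=\Theta_{I,S}w$ satisfies

$$w^\top\widehat G_Sw\le C(\|x\|^2+\varphi),\qquad\|x\|^2\le6\,w^\top\widehat G_Sw+C\big(\|(\mathrm{Id}-P)x\|^2+\varphi\big).$$

**Lemma 2 (Neighbor subspace).** Let $I$ and $J$ be chosen by fair coins. Given the splits, let $P$ be independent of the data in $I\times J$. If $k\ge sK_2\wedge m$, the output of the subroutine satisfies

$$\mathbb E\|\Theta_{[n],J}(\mathrm{Id}-Q)\|_F^2\lesssim mng^{-2\lambda}+\mathbb E\|(\mathrm{Id}-P)\Theta_{I,J}\|_F^2+m\varphi .$$

The transposed statement holds for $k\ge sK_1\wedge n$, with last term $n\varphi$.

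**Lemma 3 (Spectral subspace).** Under MCAR, let $pn\ge1$ and $k_1=sK\wedge n$. The projection in Step 3 satisfies

$$\mathbb E\|(\mathrm{Id}-P)\Theta_{I,[m]}\|_F^2\lesssim mng^{-2\lambda}+\nu K\sqrt{mn}\log^3m .$$

**Lemma 4 (Fit and selection).** Fix any one of the candidates in Step 6, with projections $P,Q$. The expected sum of squared errors of the *selected* fit over the validation entries is at most

$$C\Big(\mathbb E\|\Theta_{I,J}-P\Theta_{I,J}Q\|_F^2+\frac{k_1k_2+\log m}p\Big).$$

To prove the theorems, fix $g$ and take $k_2=sK_2\wedge m$. First consider the pair from Step 2 with $k_1=sK_1\wedge n$. The transposed Lemma 2, applied with the identity projection, gives

$$\mathbb E\|(\mathrm{Id}-P)\Theta_{I,[m]}\|_F^2+\mathbb E\|(\mathrm{Id}-P')\Theta_{I',[m]}\|_F^2\lesssim mn\Big(g^{-2\lambda}+\frac{\nu\log^3m}{\sqrt m}\Big).\tag{4}$$

The projection $P'$ uses only the block $I'\times J'$, so Lemma 2 applies to Step 4. It bounds $\mathbb E\|\Theta_{[n],J}(\mathrm{Id}-Q)\|_F^2$ by a constant times the right side of (4), plus $Cm\nu\sqrt{K_1}\log^3m$. Moreover,

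$$\|\Theta_{I,J}-P\Theta_{I,J}Q\|_F^2\le\|(\mathrm{Id}-P)\Theta_{I,J}\|_F^2+\|\Theta_{I,J}(\mathrm{Id}-Q)\|_F^2 .$$

Apply Lemma 4, sum over the eight runs and divide by $mn$. The term $\log m/(pmn)$ is absorbed by the others. This proves Theorem 2, and Theorem 1 with the first expression in $\Phi$.

For the second expression we may assume $pn\ge1$, because $\Phi\ge1/n$ and $\mathrm{MSE}\le4M^2$. Repeat the argument with the pair from Step 3 and $k_1=sK\wedge n$, using Lemma 3 in place of (4). ∎

### A.1 Tools

**(T1)** (Pinelis, 1994, Theorem 4.1.) For at most $m$ independent centered random vectors $\xi_i$ in a Euclidean space and $t\ge2\vee\log m$,

$$\Big\|\sum\xi_i\Big\|_{L_t}\lesssim\Big(t\sum\mathbb E\|\xi_i\|^2\Big)^{1/2}+t\max_i\|\xi_i\|_{L_t}.$$

This form uses $\|\max_i\|\xi_i\|\|_{L_t}\le e\max_i\|\xi_i\|_{L_t}$, which holds for such $t$ without independence.

**(T2)** (de la Peña, 1992.) Let the pairs $(\xi_i,\xi_i')$ be independent and let $B$ be a fixed matrix with zero diagonal. Then $\|\xi^\top B\xi'\|_{L_t}\le C\|\xi^\top B\xi''\|_{L_t}$, where $\xi''$ is a copy of $\xi'$ independent of $\xi$.

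**(T3)** (Tropp, 2012.) Consider independent positive semidefinite matrices of size at most $m$ and norm at most $1/t$, whose sum has mean $\mathrm{Id}$. The sum is $\succeq\mathrm{Id}/2$ with probability at least $1-me^{-t/8}$.

**(T4)** (Tropp, 2016, Theorem I.) For independent centered symmetric matrices $N_j$ of size at most $m$,

$$\mathbb E\Big\|\sum N_j\Big\|\lesssim\Big(\Big\|\sum\mathbb EN_j^2\Big\|\log m\Big)^{1/2}+\big(\mathbb E\max_j\|N_j\|^2\big)^{1/2}\log m .$$

We also need a standard consequence of (T3). Let $x_i$ be vectors in dimension at most $m$ with $\|x_i\|^2\le b$. Let $I$ be chosen by fair coins and let $t\ge1$ be an integer. With probability at least $1-me^{-t/8}$,

$$\sum_ix_ix_i^\top\preceq4\sum_{i\in I}x_ix_i^\top+2bt\,\mathrm{Id}.\tag{5}$$

To see this, put $H=\frac12\sum_ix_ix_i^\top+bt\,\mathrm{Id}$. Apply (T3) to the matrices $1\{i\in I\}H^{-1/2}x_ix_i^\top H^{-1/2}$ together with $t$ copies of $bH^{-1}$.

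### A.2 Proof of Lemma 1

*The mean.* Fix $S$ and write $\theta_i=(\theta_{ij})_{j\in S}$. Direct calculation gives

$$\mathbb Ez_i=\omega_i\theta_i,\qquad\mathbb EZ_i=\Gamma^s\omega_i\theta_i\theta_i^\top .$$

For retained rows, $\omega_i=1$ under MCAR and $\omega_i=\prod_{j\in S}(p_{ij}/p)\in[1,\Gamma^s]$ under MNAR. For the other rows, $\omega_i=0$. Writing $\omega x$ for the entrywise product,

$$w^\top\mathbb E\widehat G_Sw=\|P(\omega x)\|^2+\sum_iP_{ii}\,\omega_i(\Gamma^s-\omega_i)x_i^2 .$$

This lies between $\|P(\omega x)\|^2$ and $2\Gamma^{2s}\|x\|^2$.

Let $x^\circ$ be the restriction of $x$ to the rows that are not retained. There are at most $\nu\sqrt r$ of them, because $\operatorname{tr}P\le r$. So $\|x^\circ\|^2\le sM^2\nu\sqrt r$. Also,

$$\|x\|^2-\|x^\circ\|\,\|x\|\le\langle x,\omega x\rangle\le\|x\|\,\|P(\omega x)\|+\Gamma^s\|x\|\,\|(\mathrm{Id}-P)x\| .$$

Dividing by $\|x\|$, rearranging and squaring gives

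$$\|x\|^2\le3\,w^\top\mathbb E\widehat G_Sw+C\big(\|(\mathrm{Id}-P)x\|^2+\varphi\big).\tag{6}$$

*The fluctuation.* Fix unit vectors $w,w'$, with images $x,x'$. Put $\xi_i=\langle w,z_i-\mathbb Ez_i\rangle$, define $\xi_i'$ from $w'$ in the same way, and put $\eta_i=w^\top(Z_i-\mathbb EZ_i)w'$. In both models, for $t\ge2$,

$$\mathbb E\xi_i^2\lesssim\nu,\qquad\|\xi_i\|_{L_t}\lesssim\nu\sqrt t,\qquad\mathbb E\eta_i^2\lesssim\nu^2,\qquad\|\eta_i\|_{L_t}\lesssim\nu^2t .$$

Let $P^\circ$ be $P$ with its diagonal and its non-retained rows and columns set to zero. With $h=\sqrt r/\nu$, its entries are at most $h$ in size and its columns have norm at most $\sqrt h$. Also $\|P^\circ\|_F^2\le r$ and $\|P^\circ\|\le1$. We have

$$w^\top(\widehat G_S-\mathbb E\widehat G_S)w'=\xi^\top P^\circ\xi'+\xi^\top P^\circ(\omega x')+\xi'^\top P^\circ(\omega x)+\sum_iP_{ii}\eta_i .$$

Take $t\ge2\vee\log m$. By (T1), the last term has $L_t$ norm $\lesssim\nu\sqrt{tr}+t^2\nu^2h\lesssim t^2\nu\sqrt r$. The second has $L_t$ norm

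$$\lesssim(\sqrt{t\nu}+t^{3/2}\nu\sqrt h)\|x'\|\lesssim(t^3\nu\sqrt r)^{1/2}\|x'\|,$$

and the third is symmetric to it.

For the first term, use (T2) and put $y=P^\circ\xi''$. By (T1), $\|y\|_{L_t}\lesssim t^{3/2}\sqrt{\nu r}$ and $\|y_i\|_{L_t}\lesssim t^{3/2}\sqrt r$ for each $i$. Applying (T1) conditionally on $y$,

$$\|\xi^\top y\|_{L_t}\lesssim\sqrt{t\nu}\,\|y\|_{L_t}+t^{3/2}\nu\,\big\|\max_i|y_i|\big\|_{L_t}\lesssim t^3\nu\sqrt r .$$

*Uniformity.* For each of the at most $m^s$ sets $S$, choose an orthonormal eigenbasis $(w_a)$ of $\Theta_{I,S}^\top\Theta_{I,S}$. Take $t=C\log m$. Markov's inequality and a union bound show that, with probability at least $1-m^{-3}$, for all $S,a,b$,

$$|w_a^\top(\widehat G_S-\mathbb E\widehat G_S)w_b|\lesssim\varphi+\sqrt\varphi\,\big(\|\Theta_{I,S}w_a\|+\|\Theta_{I,S}w_b\|\big).$$

For a unit vector $w=\sum_ac_aw_a$, orthogonality of the images gives $\sum_a|c_a|\,\|\Theta_{I,S}w_a\|\le\sqrt s\,\|x\|$. Hence

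$$|w^\top(\widehat G_S-\mathbb E\widehat G_S)w|\le C(\varphi+\sqrt\varphi\,\|x\|)\le\|x\|^2/6+C'\varphi .$$

Combine this with (6) and the upper bound on the mean. ∎

### A.3 Proof of Lemma 2

*A feasible point.* Group the columns in $J$ by the cell containing $v_j$. Let $\Pi$ project onto the vectors that are, on each group, a polynomial in $v_j$ of degree at most $\ell$. Then $\operatorname{rank}\Pi\le k$. Taylor's theorem gives $\|\Theta_{I,J}(\mathrm{Id}-\Pi)\|_F^2\lesssim mng^{-2\lambda}$.

On one group, $\Pi=FF^\top$, where $F$ has $q<s$ orthonormal columns. For any vector $y$ on that group, the Cauchy–Binet formula gives

$$y^\top(\mathrm{Id}-FF^\top)y=\det\big([F\ y]^\top[F\ y]\big)=\sum_{|S|=q+1}\det\big([F\ y]_S\big)^2 ,$$

where $[F\ y]_S$ keeps the rows in $S$. Each determinant on the right is a linear form in $(y_j)_{j\in S}$. So $\mathrm{Id}-\Pi$ is a sum of positive semidefinite matrices supported on sets of size at most $s$. Its trace is at least $(|J|-k)_+$. Therefore $R^*=\tau(\mathrm{Id}-\Pi)$ is feasible in (2) for some $\tau\in[0,1]$.

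*Comparison.* Any feasible point is a nonnegative combination of matrices $ww^\top$, with unit $w\in\mathbb R^S$ and total weight at most $m$. The inequalities of Lemma 1 can be summed with these weights. Let $T=\Theta_{I,J}$ and let $R$ be the minimizer. Using $R\preceq\mathrm{Id}$,

$$\langle R,T^\top T\rangle\le6\sum_S\langle\widehat G_S,R_S\rangle+C\big(\|(\mathrm{Id}-P)T\|_F^2+m\varphi\big).$$

By optimality,

$$\sum_S\langle\widehat G_S,R_S\rangle\le\sum_S\langle\widehat G_S,R^*_S\rangle\le C(mng^{-2\lambda}+m\varphi).$$

*Passing to all rows.* Apply (5) to the vectors $(\theta_{ij})_{j\in S}$, $i\in[n]$, with $t\asymp\log m$, and take a union bound over all $S\subseteq[m]$ of size at most $s$. With probability at least $1-m^{-3}$, every unit $w\in\mathbb R^S$ satisfies

$$\|\Theta_{[n],S}w\|^2\le4\|\Theta_{I,S}w\|^2+C\log m .$$

Summing with the weights of $R$ and using (3),

$$\|\Theta_{[n],J}(\mathrm{Id}-Q)\|_F^2\le8\langle R,T^\top T\rangle+Cm\log m .$$

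The two failure events contribute at most $2M^2$ to the expectation. In the transposed case the proofs of Lemmas 1 and 2 are unchanged, and the total weight is at most $n$. ∎

### A.4 Proof of Lemma 3

Write $k=k_1$, and assume $k<|I|$, since otherwise $P=\mathrm{Id}$. Let $\Pi$ project onto the top $k$ left singular vectors of $\Theta_{I,[m]}$. Piecewise Taylor approximation in the factor of smaller dimension gives $\|(\mathrm{Id}-\Pi)\Theta_{I,[m]}\|_F^2\lesssim mng^{-2\lambda}$.

Put $T=\Theta_{I,J'}$, $T_0=\Pi T$, $\Delta=T-T_0$ and $E=Y-T$. Denote the columns of $E$ and $Y$ by $E_j$ and $Y_j$. The matrix in Step 3 equals

$$TT^\top+TE^\top+ET^\top+N+\sigma^2|J'|\,\mathrm{Id},$$

where $N=\sum_jN_j$ and

$$N_j=E_jE_j^\top-(1-p)\operatorname{diag}(Y_jY_j^\top)-\sigma^2\mathrm{Id}.$$

The $N_j$ are independent and centered. The off-diagonal part of $N_j$ has expected square $\preceq Cn\nu^2\mathrm{Id}$, and its diagonal entries have second moment $O(\nu)$. So $\|\sum_j\mathbb EN_j^2\|\lesssim mn\nu^2$. Also $\|N_j\|\lesssim n+\|Y_j\|^2$. By (T1) and $\nu\le n$, this has $L_t$ norm $\lesssim t^2n\nu$. Thus (T4) gives $\mathbb E\|N\|\lesssim\nu\sqrt{mn}\log^3m$.

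Among projections of rank $k$, $P$ maximizes the inner product with the matrix in Step 3. Comparing it with $\Pi$,

$$\|(\mathrm{Id}-P)T\|_F^2\le\|\Delta\|_F^2+2\langle P\Delta-(\mathrm{Id}-P)T_0,E\rangle+2k\|N\| .$$

Let $b=\|(\mathrm{Id}-P)T_0\|_F$, and let $\Pi_0$ project onto the row space of $T_0$. It follows that

$$b^2\le4\|\Delta\|_F^2+4b\|E\Pi_0\|_F+4\sqrt k\,\|E\Delta^\top\|_F+4k\|N\| .$$

Given the splits, $\mathbb E\|E\Pi_0\|_F^2\lesssim\nu nk$ and $\mathbb E\|E\Delta^\top\|_F^2\lesssim\nu n\|\Delta\|_F^2$. Hence

$$\mathbb Eb^2\lesssim mng^{-2\lambda}+k\nu\sqrt{mn}\log^3m .$$

Finally, apply (5), with the random set $J'$, to the columns of $\Pi\Theta_{I,[m]}$ inside the range of $\Pi$. Their squared norms are at most $nM^2$. Taking the inner product with $\mathrm{Id}-P$ gives, with probability at least $1-m^{-3}$,

$$\|(\mathrm{Id}-P)\Pi\Theta_{I,[m]}\|_F^2\le4b^2+Cnk\log m .$$

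Adding the approximation error of $\Pi$ proves the lemma. ∎

### A.5 Proof of Lemma 4

*One fit.* We use a leave-one-out argument in the style of Forster and Warmuth (2002). Condition on the row and column splits and on $P,Q$. Let $\Omega$ be the set of observed training entries. Each $e\in I\times J$ lies in $\Omega$ independently, with probability $p_e/2$. At a validation entry $e$, the fit equals the value $\tilde\theta_e$ fitted from $\Omega\setminus\{e\}$.

Let $H$ be the hat matrix of the regression on $\Omega\cup\{e\}$. Put $h_e=H_{ee}$ and $r_e=((\mathrm{Id}-H)\theta)_e$. Appending the response $\tilde\theta_e$ at $e$ leaves the fit optimal, so

$$(1-h_e)(\tilde\theta_e-\theta_e)=-r_e+\sum_{e'\ne e}H_{ee'}\epsilon_{e'} .$$

If $h_e\le1/2$, the mean squared error at $e$ given $\Omega$ is at most $4r_e^2+4\sigma^2h_e$. Otherwise the clipped squared error is at most $4M^2\le8M^2h_e$.

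Both $r_e$ and $h_e$ are independent of the event $e\in\Omega$. The expected total error is therefore at most

$$\frac Cp\,\mathbb E\sum_{e\in\Omega}(r_e^2+h_e)\le\frac Cp\Big(\Gamma p\,\|\Theta_{I,J}-P\Theta_{I,J}Q\|_F^2+4k_1k_2\Big).$$

Here $\sum_\Omega r_e^2$ is the least squares residual of $\theta$ on $\Omega$, and $\sum_\Omega h_e$ is at most the dimension of the model.

*Selection.* Condition on everything except the data at the validation entries of $I\times J$. There are at most $2m^2$ candidates. For a candidate with errors $\Delta_e$, define, with sums over validation entries,

$$W=\sum_eA_e(\Delta_e^2-2\epsilon_e\Delta_e),\qquad\Lambda=\mathbb EW=\sum_ep_e\Delta_e^2 .$$

Step 6 minimizes $W$. Since $|\Delta_e|\le2M$, each summand $U$ of $W$ satisfies $\mathbb E[U^2e^{|U|}]\le Cp_e\Delta_e^2$. Thus $\log\mathbb Ee^{\pm\tau(W-\Lambda)}\le C\tau^2\Lambda\le\tau\Lambda/2$ for a small constant $\tau>0$.

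Let $\zeta$ be the maximum of $|W-\Lambda|-\Lambda/2$ over the candidates. The last bound gives $\mathbb E\zeta\le C\log m$. The selected candidate satisfies $\Lambda_{\rm sel}\le3\Lambda+4\zeta$ for every competitor. Since $p\le p_e\le\Gamma p$, dividing by $p$ completes the proof. ∎

## Appendix B. Proof of Theorem 3

*The prior.* For each dimension, fix a nonzero smooth function $\psi$, compactly supported in the open unit cube, with $|\psi|\le1$ and $\psi(\mathbf 1-x)=-\psi(x)$. Index the cells by integer vectors $z,y$, let $B_{zy}$ be independent fair signs, and set

$$f(u,v)=\delta\sum_{z,y}B_{zy}\,\psi(gu-z)\,\psi(gv-y).$$

Derivatives of order $j\le\ell+1$ are $O(\delta g^j)$. So Assumption 1 holds for $\delta\le cg^{-\lambda}$, and we choose $c$ so that also $\delta\le\sigma/2$.

Let $z_i,y_j$ be the cells of $u_i,v_j$. By the symmetry of $\psi$,

$$\theta_{ij}=t_{ij}\chi_{ij},\qquad t_{ij}=|\theta_{ij}|\le\delta,\qquad\chi_{ij}=\xi_i\xi'_jB_{z_iy_j},$$

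where $\xi_i,\xi_j'$ are independent fair signs. The array $t$, the cells, these signs and $B$ are mutually independent, and $\mathbb Et_{11}^2\asymp\delta^2$. By exchangeability it suffices to bound the Bayes risk for $\theta_{11}$.

*Part (a).* Reveal the factors and all of $B$ except $B_{z_1y_1}$. The number of observed entries in that pair of cells is independent of $t_{11}$ and has mean at most $4p/V(g)$. With probability at least $1/2$ it is at most $8p/V(g)$. On that event, if $\delta^2\le\sigma^2V(g)/(16p)$, the two hypotheses $\theta_{11}=\pm t_{11}$ have Kullback–Leibler divergence at most one. Le Cam's two-point bound gives risk $\gtrsim\delta^2$.

*Part (b).* For a set $\alpha$ of entries, let $\kappa_\alpha$ be the joint cumulant of $\chi_{11}$ and $(\chi_e)_{e\in\alpha}$. Let $\kappa'_\alpha$ be the same cumulant conditional on all row cells and row signs. View $\alpha$, with one extra copy of $(1,1)$, as a bipartite multigraph $\mathcal H$. It has $N=|\alpha|+1$ edges, $a$ row vertices and $b$ column vertices.

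Cumulants are multilinear. Flipping one of the signs $\xi_i,\xi_j'$ shows that $\kappa_\alpha=0$ unless every vertex has even degree. Flipping $\xi_j'$, or a row of $B$, shows that $\kappa'_\alpha=0$ unless every column and every row cell meets an even number of edges. So in the nonzero cases $N=2\tau$ and $b\le\tau$. In the first case also $a\le\tau$. In the second, $\mathcal H$ meets at most $\tau$ row cells.

**Lemma 5 (Reduction to cumulants).** Let $\mu=2p\delta^2/\sigma^2$. If $\sum_{|\alpha|\le D}\kappa_\alpha^2\mu^{|\alpha|}\le1/2$, every estimator of degree $D$ has Bayes risk $\gtrsim\delta^2$. The same holds if this inequality is satisfied by $\kappa'$ with probability at least $1/2$.

**Lemma 6 (Cumulant bounds).** We have $|\kappa_\alpha|\le N^{3N}K^{-(a+b-\tau-1)_+}$ and $|\kappa'_\alpha|\le N^{3N}K_2^{-(b-1)}$.

Consider $\kappa$ first. At most $N^{2N}n^{a-1}m^{b-1}$ sets $\alpha$ have given $(N,a,b)$. Put $q=(a+b-\tau-1)_+$. Then $q\le(a-1)\wedge(b-1)$ and $a+b-2-2q\le\tau-1-q$. Since $n\le m$,

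$$n^{a-1}m^{b-1}K^{-2q}\le(mn/K^2)^q\,m^{\tau-1-q}\le\Psi_1^{-(N-1)} .$$

Summing over $a,b$, the sets with a given $N$ contribute at most $N^{9N}(\mu/\Psi_1)^{N-1}$.

Now consider $\kappa'$. At most $K_1$ row cells are occupied. By Chernoff's bound and a union bound over rows, with probability at least $1/2$ each contains at most $n_*=Cn\log m/K_1$ rows. On that event, choose first the other row cells and columns of $\mathcal H$, and then the endpoints of each edge. This shows that at most $N^{2N}K_1^{\tau-1}m^{b-1}n_*^{N-1}$ sets with given $(N,b)$ have $\kappa'_\alpha\ne0$. The sets with a given $N$ therefore contribute at most

$$N^{9N}(n_*\mu)^{N-1}\big(K_1(1\vee m/K_2^2)\big)^{\tau-1}\le N^{9N}\big(C\mu\log m/\Psi_2\big)^{N-1}.$$

For $2\le N\le D+1$ we have $N^{9N}\le(2D)^{18(N-1)}$. So one of the two conditions of Lemma 5 holds whenever $\mu\le c(\Psi_1\vee\Psi_2)/(D^{18}\log m)$. Taking the largest admissible $\delta$ proves (b). ∎

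### B.1 Proof of Lemma 5

Define $X_e=\theta_e+\epsilon_e$ for every entry, observed or not. Since the noise is symmetric, $\mathcal F=(t,|X|,A)$ is independent of the cells, the signs $\xi,\xi'$ and $B$. Condition on $\mathcal F$.

Let $S_e$ be the sign of $X_e$ if $e$ is observed, and an independent fair sign otherwise. Given $\chi$, the $S_e$ are independent with means $\vartheta_e\chi_e$, where $\vartheta_e=A_e\tanh(t_e|X_e|/\sigma^2)$. An estimator of degree $D$ has the form $F=\sum_{|\beta|\le D}F_\beta S^\beta$, where a superscript denotes the product over a set of entries.

We now follow the argument of Schramm and Wein (2022). The variables

$$h_\alpha=\prod_{e\in\alpha}\frac{S_e-\vartheta_e\chi_e}{\sqrt{1-\vartheta_e^2}}$$

are orthonormal, and

$$\mathbb E[Fh_\alpha]=\prod_{e\in\alpha}\sqrt{1-\vartheta_e^2}\ \sum_{\beta\supseteq\alpha}F_\beta\,\vartheta^{\beta\setminus\alpha}\,\mathbb E\chi^{\beta\setminus\alpha}.$$

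Put $w_e=\vartheta_e^2/(1-\vartheta_e^2)$. The moment–cumulant identity $\mathbb E[\chi_{11}\chi^\beta]=\sum_{\alpha\subseteq\beta}\kappa_\alpha\mathbb E\chi^{\beta\setminus\alpha}$ gives

$$\mathbb E[F\chi_{11}]=\sum_{|\alpha|\le D}\kappa_\alpha\sqrt{w^\alpha}\ \mathbb E[Fh_\alpha].$$

By the Cauchy–Schwarz and Bessel inequalities, $(\mathbb E[F\chi_{11}])^2\le\mathbb E[F^2]\sum_{|\alpha|\le D}\kappa_\alpha^2w^\alpha$. Therefore

$$\mathbb E\big[(F-\theta_{11})^2\mid\mathcal F\big]\ge t_{11}^2\Big(1-\sum_{|\alpha|\le D}\kappa_\alpha^2w^\alpha\Big).$$

Given $t$, the variables $w_e=A_e\sinh^2(t_e|X_e|/\sigma^2)$ are independent. Their means are $p(e^{4t_e^2/\sigma^2}-1)/4\le\mu$. Taking expectations proves the first claim. For the second, condition also on the row cells and row signs, which are independent of $\mathcal F$. ∎

### B.2 Proof of Lemma 6

A joint cumulant of $N$ variables is a linear combination of products of at most $N$ mixed moments. The absolute values of the coefficients sum to at most $N^N$. So $|\kappa_\alpha|\le N^N$. As $q=(a+b-\tau-1)_+\le\tau-1$, this proves the first bound when $K<N^3$. Assume $K\ge N^3$.

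*A polynomial family.* The cells matter only through the partitions of the row and column vertices into classes with equal cells. Generate these partitions as follows. Order the vertices on each side. Independently, each vertex $j$ points to an earlier vertex $l$ on its side with probability $x_{jl}$, and otherwise points nowhere. It joins the class of $l$ if it points to $l$ and $l$ is the first member of its class. In all other cases it starts a new class. Give each pair consisting of a row class and a column class an independent sign.

The true law corresponds to $x_{jl}=g^{-d_1}$ for rows and $x_{jl}=g^{-d_2}$ for columns. In general, the cumulant is a polynomial $\kappa(x)$.

*Order of vanishing.* Take a monomial of $\kappa(x)$ with nonzero coefficient. Let $\mathcal G$ be the graph of the pairs $(j,l)$ occurring in it. Set all other variables to zero. The resulting polynomial is nonzero, so it is nonzero at some small positive $x$.

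At that $x$, every class lies within a component of $\mathcal G$, and different components are partitioned independently. Contract these components in $\mathcal H$. The contracted multigraph has two properties.

- It is connected. Otherwise the variables would split into two independent families, and the cumulant would vanish.
- All its edge multiplicities are even. Otherwise, flipping all signs between two components would preserve the law and negate the cumulant.

It thus has at most $\tau$ distinct edges and at most $\tau+1$ vertices. So $\mathcal G$ has at least $a+b-\tau-1$ edges, and every monomial has degree at least $q$.

*Size.* For complex $\zeta$, set the row variables to $\zeta g^{-d_1}$ and the column variables to $\zeta g^{-d_2}$. If $|\zeta|\le K/N^3$, all variables have modulus at most $N^{-3}$. Summing over the pointers, each mixed moment has modulus at most $(1+2\tau N^{-3})^N\le e^{1/N}$. The cumulant is therefore at most $eN^N$ in modulus on this disc. It vanishes to order at least $q$ at zero, so the Schwarz lemma at $\zeta=1$ gives

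$$|\kappa_\alpha|\le eN^N(N^3/K)^q\le N^{3N}K^{-q}.$$

For $\kappa'_\alpha$ the row cells are fixed, and only the columns have pointers. Variables attached to columns in different components of $\mathcal G$ are now independent. So $\mathcal G$ must connect all $b$ columns, and every monomial has degree at least $b-1$. The same estimates apply with $K_2$ and $b-1$ in place of $K$ and $q$. ∎

## Appendix C. Proof of Corollary 1

Part (i) follows from Theorems 1 and 3(a) at $g=g_*$.

For (ii), fix $g$ and put $G=1+\Psi/V$, so that $\Psi_1\le GV$. We claim that $\Phi\le2G\Psi$. There are three cases.

- If $K\ge\sqrt n$, then $m^{-1/2}=\Psi_1\le GK_2/m$. Hence $K_2\ge\sqrt m/G$ and $\sqrt{K_1}/n\le G\Psi_2$.
- If $K=K_1<\sqrt n$, then $K/\sqrt{mn}=\Psi_1\le GV$ gives $K_2\ge\sqrt{mn}/G$. Again $\sqrt K/n\le G\Psi_2$.
- If $K=K_2<\sqrt n$, the same inequality gives $n\ge K_1\ge\sqrt{mn}/G$. Hence $\sqrt K/n\le G\Psi_1$.

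This proves the claim, and so $\Phi/V\le2G^2$. If $a>0$, it follows that $\Psi(g_*)\gtrsim n^{a/2}p\rho_*$ for large $n$.

Since $\gamma<1$, we have $g_*\asymp n^{c_0}$ for some $c_0>0$. Take $g=\lceil g_*n^{-\eta}\rceil$ with $0<\eta<c_0\wedge a/(4d_1+4d_2)$. Then

$$g^{-2\lambda}\gtrsim n^{2\lambda\eta}\rho_*,\qquad\Psi(g)\ge n^{-\eta(d_1+d_2)}\Psi(g_*)\gtrsim n^{a/4}p\rho_* .$$

Theorem 3(b) now gives (ii) for small enough $c'$.

For (iii), $V$ and $\Phi$ change by bounded factors from $g$ to $g+1$. So $(V(\bar g)+\Phi(\bar g))/p\asymp\bar g^{-2\lambda}$, and Theorem 1 gives the upper bound. By Theorem 3, the lower bound follows once $\Phi\lesssim\Psi$ at $\bar g$.

If $\beta=1$, then $\Phi\lesssim\Psi_1$. If $K_2\gtrsim\sqrt m$, then $\Psi_2\asymp\sqrt{K_1}/n$. Since $\Phi\le\Psi_1+\sqrt{K_1}/n$ always holds, again $\Phi\lesssim\Psi$. ∎
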